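# Multi Terminal Compressed Sensing of an Unsensed Terminal

Claude

*Autonomous unpublished manuscript*

**Abstract**—The measurement rates needed to recover all terminals of a linearly correlated source form a Slepian–Wolf region given by the Rényi information dimension (RID). In this paper, we ask how far the rates can be lowered when the decoder wants only an unsensed terminal, that is, one linear combination of the sensed ones.

For a Gaussian polynomial field with $r\ge2$ coefficients and $k\ge r$ sensors, exact recovery still needs the Slepian–Wolf sum rate $r$. So does recovery with negligible mean square error (MSE) if the matrices have independent centered Gaussian entries, spatially coupled or not. Explicit matrices, however, reach negligible MSE from noiseless measurements at the optimal sum rate $k/(k-r+1)$. The gain can be a factor $\lfloor (k+1)^2/4\rfloor/k$, and no Gaussian source gives more. These matrices amplify noise, and we prove that the order of the amplification is the least possible at their rates.

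For sparse sources, the two notions of recovery already differ with two sensors. We decide when exact recovery of a combination involving both terminals needs the whole Slepian–Wolf region. For a continuous common signal plus private signals, we find both regions for every such combination that does not cancel the common signal.

**Index Terms**—Multi-terminal compressed sensing, Rényi information dimension, Spatial coupling, Körner–Marton problem, Noise sensitivity.

## I. Introduction

Let $(S_1,\dots,S_k)$ be a memoryless source, and suppose that terminal $i$ sends linear measurements $A_iS_i^n$ of its own $n$ samples to a fusion center. Haghighatshoar [1] studied this problem for two linearly correlated terminals. There, spatially coupled Gaussian matrices and message passing recover both signals with negligible MSE at every rate pair inside a Slepian–Wolf region in which the RID replaces entropy. This extends the single terminal theory of [3], [4]. The region comes from [2] and is tight when every terminal is wanted.

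The introduction of [1] also mentions locations that have no sensor, and views them as terminals of rate zero. Suppose that the fusion center wants only the signal $W$ at such a location. It could recover all sensed signals and then interpolate. We ask how much better one can do.

The answer depends on a distinction that plays no role in [1], between exact recovery and negligible MSE. We give a Gaussian source for which exact recovery of $W$ is as expensive as recovery of the whole source. On this source, the ensembles of [1] save nothing even under the MSE criterion, whatever the decoder. Jointly designed matrices divide the sum rate by about $k/4$ (Theorem 1). The factor we obtain is exactly the largest possible for Gaussian sources (Theorem 2), and we find its price in noise (Theorem 3). Theorems 4 and 5 show the same separation between the two criteria for the sparse two terminal sources simulated in [1].

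Recovery of a linear function of separately encoded sources goes back to Körner and Marton [5], who used the same matrix at both terminals. A similar cancellation is used for compressed sensing in [6]. Ahlswede and Han [7] combined that scheme with Slepian–Wolf coding, and our Lemma 2 is an analog version of their bound. Tsujino and Watanabe [8] recently settled when the Slepian–Wolf sum rate is optimal for the binary sum, using differences of adjacent symbols, an idea they attribute to Kakishima and Watanabe. Theorem 4 is the counterpart of their result for real sources and uses the same differences.

The value $k/(k-r+1)$ is the cut-set bound for repair in distributed storage [9]. Reed–Solomon codes can be repaired cheaply by maps that are linear over a subfield [10], a tool that real measurement matrices do not have. We use a small parameter instead, as in border rank algorithms [11]. In coded matrix multiplication, that idea gives a gap of nearly two between exact and approximate recovery [12]. To our knowledge, the separation of measurement rate regions proved here, its sharp size and its noise exponent are new.

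## II. Rényi Information Dimension and Unsensed Terminals

As in [1], a source is *linearly correlated* if $S=\Phi Z$, where $Z$ has finitely many independent entries, each a mixture of a discrete law and a law with a density. We assume finite variances.

The *state* of a sample records which entries of $Z$ were drawn from their discrete parts, together with the values of those entries. There are countably many states. Given the state, $S$ has a density on a translate of the span $L$ of the remaining columns of $\Phi$. The subspace $L$ takes finitely many values. By [2, Theorem 2], for every linear map $\Psi$,
$$d(\Psi S)=\mathbb E\dim \Psi L ,$$
and conditional RIDs follow from the chain rule. The Slepian–Wolf region is
$$\mathcal R_{\rm SW}=\Big\{\rho\in[0,1]^k:\ \sum_{i\in J}\rho_i\ge d(S_J|S_{J^c})\ \text{ for all }J\subseteq[k]\Big\}.$$

Let $W=\sum_i a_iS_i$. A code consists of $m_i\times n$ matrices $A_i$ and a measurable decoder $\hat W^n$. Measurements are noiseless except in Theorem 3. Consider sequences of codes with $n\to\infty$ and $\limsup m_i/n\le\rho_i$, where $\rho\in[0,1]^k$.

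- $\mathcal R_{\rm ex}(W)$ is the set of $\rho$ at which $\mathbb P(\hat W^n\ne W^n)\to0$ is possible.
- $\mathcal R_{\rm mse}(W)$ is the set of $\rho$ at which $\frac1n\mathbb E\|\hat W^n-W^n\|^2\to0$ is possible.

Both sets are closed, and $\mathcal R_{\rm mse}$ is convex by diagonal concatenation. Clipping the decoder output at a slowly growing level shows that $\mathcal R_{\rm ex}\subseteq\mathcal R_{\rm mse}$. We write $R_{\rm ex}$ and $R_{\rm mse}$ for the least sum rates.

A *Gaussian ensemble* is a random choice of $A_1,\dots,A_k$, known to the decoder, in which all entries are independent centered Gaussians with arbitrary fixed variances, possibly zero. This covers the i.i.d., spatially coupled and concatenated matrices of [1]. Let $R_{\rm G}$ be the least sum rate at which Gaussian ensembles reach negligible average MSE with the best decoder.

## III. Statement of the Results

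### A. Gaussian Sources

We start with a cut-set bound. Suppose that $S$ is jointly Gaussian and that $v=\operatorname{Var}(W|S_{J^c})>0$. Given $S_{J^c}^n$, the covariance of $W^n$ is $vI$. The measurements from $J$ lower it by a matrix of rank at most $\sum_{i\in J}m_i$, so its trace stays at least $v(n-\sum_{i\in J}m_i)$. Hence
$$\sum_{i\in J}\rho_i\ge1\qquad\text{for all }\rho\in\mathcal R_{\rm mse}.\tag{1}$$

**Definition 1.** Let $2\le r\le k$, let $t_1,\dots,t_k$ be distinct nonzero reals, and let $Z_0,\dots,Z_{r-1}$ be independent standard Gaussians. The *polynomial field* is
$$f(t)=\sum_{l<r}Z_lt^l,\qquad S_i=f(t_i),\qquad W=f(0).$$

Here $d(S_J|S_{J^c})=(r-k+|J|)^+$, so $\mathcal R_{\rm SW}=\{\rho\in[0,1]^k:\sum_i\rho_i\ge r\}$.

**Theorem 1.** *For the polynomial field:*

*(a) $\mathcal R_{\rm ex}=\mathcal R_{\rm SW}$, and hence $R_{\rm ex}=r$.*

*(b) $R_{\rm G}=r$.*

*(c) $\mathcal R_{\rm mse}$ consists of those $\rho\in[0,1]^k$ in which every $k-r+1$ entries add up to at least $1$. Hence $R_{\rm mse}=k/(k-r+1)$.*

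*Proof.* (a) If $m_i\le n$ and $\sum m_i\ge rn$, assign the time indices to the terminals cyclically. Every index is then sampled by at least $r$ terminals, and interpolation recovers $W^n$.

If $\sum m_i<rn$, there is a nonzero $g\in\mathbb R[t]^n$ of degree less than $r$ with $A_ig(t_i)=0$ for all $i$. Since $t_i\neq0$, dividing $g$ by a power of $t$ preserves these equations, so we may assume $g(0)\ne0$. The component of the source along $g$ is independent of the measurements and changes $W^n$. Thus every decoder fails with probability one.

(b) Square i.i.d. Gaussian matrices at $r$ terminals give $R_{\rm G}\le r$. The converse is proved in Appendix A.

(c) No $r-1$ of the values $f(t_i)$ determine $f(0)$, so (1) gives the converse.

For achievability, fix $j\in\{r,\dots,k\}$ and put $\nu=j-r+1$. Let $f_0,\dots,f_{\nu-1}$ be $\nu$ successive samples of the field, and define
$$P(t)=\sum_{l=0}^{\nu-1}\epsilon^{\nu-1-l}\,t^l f_l(t).\tag{2}$$
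The number $P(t_i)$ is a single linear measurement at terminal $i$. Since $\deg P\le j-1$, any $j$ terminals determine $P$. Writing $[t^l]$ for the coefficient of $t^l$, we have
$$\epsilon^{-(\nu-1-l)}\,[t^l]P=f_l(0)+\sum_{h=1}^{l}\epsilon^h\,[t^h]f_{l-h}.\tag{3}$$
This estimates all $\nu$ samples of $W$ with MSE $O(\epsilon^2)$. Letting $\epsilon\to0$ shows that rate $1/(j-r+1)$ at each of $j$ terminals is achievable.

Now take $\rho$ in the claimed region, ordered so that $\rho_1\ge\dots\ge\rho_k$, and put $\rho_{k+1}=0$. Let $\lambda_j=(j-r+1)(\rho_j-\rho_{j+1})$ for $j\ge r$. Then $\lambda=\sum_j\lambda_j=\rho_r+\dots+\rho_k\ge1$. Use (2) with terminals $1,\dots,j$ on a fraction $\lambda_j/\lambda$ of the samples. Terminal $i$ then has rate $\rho_{\max(i,r)}/\lambda\le\rho_i$.

Averaging the constraints gives $R_{\rm mse}\ge k/(k-r+1)$, and $j=k$ attains this value. ∎

The next theorem shows that this example is extremal.

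**Theorem 2.** *For every jointly Gaussian source with $k\ge2$ terminals and every nonconstant linear combination $W$,*
$$\max(R_{\rm ex},R_{\rm G})\le\frac{\lfloor (k+1)^2/4\rfloor}{k}\,R_{\rm mse}.$$
*For the polynomial field with $r=\lceil (k+1)/2\rceil$, both $R_{\rm ex}$ and $R_{\rm G}$ equal the right side.*

*Proof.* Let $r$ be the least number of terminals that determine $W$. Square i.i.d. Gaussian matrices at those terminals give $R_{\rm ex},R_{\rm G}\le r$. Inequality (1) applies to every $J$ of size $k-r+1$, so $R_{\rm mse}\ge k/(k-r+1)$. Finally, $r(k-r+1)\le\lfloor(k+1)^2/4\rfloor$. The equality case follows from Theorem 1. ∎

The decoder (3) divides by powers of $\epsilon$ and therefore amplifies noise. This cannot be avoided. Add independent $\mathsf N(0,\sigma^2)$ noise to every measurement, and require $\|A_i\|_F^2\le n$, which the i.i.d. matrices of [1] satisfy on average. Let $D(R,\sigma)$ be the infimum of the MSE per sample over all block lengths and all such codes with $\sum m_i\le Rn$.

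**Theorem 3.** *For the polynomial field and $1<R\le r$, there is $c>0$ such that*
$$D(R,\sigma)\ge c\,\sigma^{2(R-1)/(r-1)}\qquad\text{for all }0<\sigma\le1.$$
*If $R=1+(r-1)/\nu$ with $\nu\in\{1,\dots,k-r+1\}$, this bound is tight up to a factor independent of $\sigma$.*

*Proof.* Scale the rows in (2) by a constant so that they meet the power constraint for all $\epsilon\le1$. The estimate (3) then has MSE $O(\epsilon^2+\sigma^2\epsilon^{-2(\nu-1)})$. Taking $\epsilon=\sigma^{1/\nu}$ gives $O(\sigma^{2/\nu})$ at sum rate $(\nu+r-1)/\nu$. The lower bound is proved in Appendix B. ∎

**Remark 1.** For this source, an MSE of order $\sigma^2$ therefore requires the full Slepian–Wolf sum rate. The choice $\nu=k-r+1$ covers the least possible sum rate $R_{\rm mse}$.

### B. Two Terminal Linearly Correlated Sources

By Theorem 2, two Gaussian terminals have $R_{\rm ex}=R_{\rm mse}$. Sparse sources behave differently. Let $(X,Y)$ be linearly correlated, with measurement matrices $A$ and $B$, and let $W=aX+bY$. Write $L_j$ for the subspace of sample $j$, and put
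$$\mathbf L=\{(x,y)\in\mathbb R^n\times\mathbb R^n:(x_j,y_j)\in L_j\text{ for all }j\},$$
$$K=\{(x,y)\in\mathbf L:Ax=0,\ By=0\}.$$
Thus $K$ is the ambiguity left to a decoder that knows the states. We also write $W$ for the map $(x,y)\mapsto ax+by$. The following lemmas are proved in Appendix C.

**Lemma 1.** *Every decoder has block error probability at least $\mathbb P(W(K)\ne0)$. For a suitable vector $g$, a decoder that is also given the number $g^TW^n$ has at most this error probability.*

**Lemma 2.** *We have $\mathcal R_{\rm SW}\subseteq\mathcal R_{\rm ex}(W)$. Moreover, for any $A,B$ with $n$ columns,*
$$R_{\rm ex}(W)\le d(X,Y)-\tfrac1n\,\mathbb E[\dim K-2\dim W(K)].$$

**Lemma 3.** *Suppose that a sequence of codes has negligible MSE, and let $\tau>0$. Then $K$ has a subspace $K_\tau$ of expected codimension $o(n)$ on which $\|W(v)\|\le\tau\|v\|$.*

For a line $\ell\subset\mathbb R^2$ through the origin, put $q_\ell=\mathbb P(\ell\subseteq L)$. If $V$ is a combination whose kernel is $\ell$, rank and nullity give
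$$q_\ell=d(X,Y)-d(V).\tag{4}$$
Let $\ell_0$ be the kernel of $W$, and put $q_0=q_{\ell_0}$ and $p=\mathbb P(L=\mathbb R^2)$.

**Definition 2.** The combination $W=aX+bY$ is the *sparsest* if $d(W)<d(a'X+b'Y)$ whenever $(a',b')$ is not a multiple of $(a,b)$.

**Theorem 4.** *Let $ab\ne0$. If $W$ is not the sparsest, then $\mathcal R_{\rm ex}(W)=\mathcal R_{\rm SW}$. If it is, then $R_{\rm ex}(W)<d(X,Y)$.*

*Proof.* Rescale the terminals so that $W=X-Y$.

Suppose that $W$ is not the sparsest. By (4), some line $\ell\ne\ell_0$, spanned by $(\alpha,\beta)$, has $q_\ell\ge q_0$. Take codes with vanishing error probability. By Lemma 1, $e=\mathbb E\dim W(K)=o(n)$.

Let $G(u)$ be the expected dimension of the space of vectors in $\ker A\cap\ker B$ that are supported on a random set containing each index independently with probability $u$. The function $G$ is nondecreasing. The kernel of $W$ on $K$ consists of the pairs $(z,z)$ with $z\in\ker A\cap\ker B$ supported on $\{j:\ell_0\subseteq L_j\}$. Hence $\mathbb E\dim K=G(q_0)+e$.

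If instead $z$ is supported on $\{j:\ell\subseteq L_j\}$, then $(\alpha z,\beta z)\in K$, and its image under $W$ is $(\alpha-\beta)z$ with $\alpha\neq\beta$. Hence $G(q_\ell)\le e$, and therefore $\mathbb E\dim K\le2e=o(n)$.

Counting equations on $\mathbf L\cap\{y=0\}$, on $\mathbf L\cap\{x=0\}$ and on $\mathbf L$ shows that $\mathbb E\dim K$ is at least each of
$$n\,d(X|Y)-m_x,\qquad n\,d(Y|X)-m_y,\qquad n\,d(X,Y)-m_x-m_y.$$
So $\mathcal R_{\rm ex}\subseteq\mathcal R_{\rm SW}$, and Lemma 2 gives equality.

Now suppose that $W$ is the sparsest. Let $A=B$ take the $n-1$ differences of adjacent samples. Then $K\cong L_1\cap\dots\cap L_n$, which equals a given line $\ell$ with probability $q_\ell^n-p^n$. The zero space and the plane contribute nothing to $\dim K-2\dim W(K)$, so
$$\mathbb E[\dim K-2\dim W(K)]=(q_0^n-p^n)-\sum_{\ell\ne\ell_0}(q_\ell^n-p^n).\tag{5}$$
The sum has finitely many nonzero terms, and $q_0>q_\ell\ge p$ for $\ell\neq\ell_0$. Thus (5) is positive for large $n$, and Lemma 2 applies. ∎

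For exact recovery, then, at most one such combination, up to scale, is cheaper than the whole source. Under the MSE criterion, that combination can pass its advantage on to the others.

**Theorem 5.** *Let $W=aX+bY$ with $ab\ne0$.*

*(a) Suppose that a combination $V$ with two nonzero coefficients is the sparsest, and put $\gamma=d(X,Y)-R_{\rm ex}(V)>0$. Then*
$$R_{\rm mse}(W)\le d(X,Y)-\frac{\gamma}{\gamma+d(W)}\big(d(X,Y)-d(W)\big).$$

*(b) If $d(X)>0$, every point of $\mathcal R_{\rm mse}(W)$ satisfies*
$$\rho_y\ge d(Y|X)+\big(d(W)-d(Y|X)\big)\Big(1-\frac{\rho_x}{d(X)}\Big)^+ .$$
*The same holds with the terminals exchanged.*

*(c) Let $X=Z_1+Z_2$ and $Y=Z_2+Z_3$ with $d(Z_2)=1$, so that $p=d(X-Y)$. If $a+b\ne0$, then $\mathcal R_{\rm ex}(W)=\mathcal R_{\rm SW}$, whereas*
$$\mathcal R_{\rm mse}(W)=\{\rho\in[0,1]^2:\ \rho_x+(1-p)\rho_y\ge1,\ \ (1-p)\rho_x+\rho_y\ge1\}.$$
*In particular, $R_{\rm ex}=1+p$ and $R_{\rm mse}=2/(2-p)$.*

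*Proof.* (a) Rescale so that $V=X-Y$. Take codes $(A,B)$ that recover $V$ exactly at a rate pair $(\rho_x,\rho_y)$ of sum $R_{\rm ex}(V)$. By Lemma 1, $V(K)=0$ with probability tending to one. Lemma 2 then gives $\mathbb E\dim K\le\gamma n+o(n)$. Changing one $L_j$ changes $\dim K$ by at most two. So for fixed $\eta>0$, the bounded differences inequality gives $\dim K\le(\gamma+\eta)n$ with probability tending to one.

Put $h=\lceil(\gamma+\eta)n\rceil+1$. When $V(K)=0$, the map $(x,y)\mapsto x$ is injective on $K$. Appending $h-1$ Gaussian rows to $A$ therefore makes the kernel zero with probability tending to one. Fix a good choice of these rows and apply Lemma 1 to the combination $X$. We obtain an $h\times n$ matrix $F$ such that $(AX^n,BY^n,FX^n)$ determines $X^n$, and hence $Y^n=X^n-V^n$, with vanishing error probability.

Take $n'=\lfloor h/(d(W)+\eta)\rfloor$ further samples $(X',Y')$, and put $W'=aX'+bY'$. There is an $h\times n'$ matrix $H$ such that $HW'$ determines $W'$ with vanishing error probability. This is the single terminal result of [3], and also follows from Lemma 1 applied to the source $(W,0)$ with a Gaussian matrix. Let the terminals send
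$$\big(AX^n,\ FX^n+\epsilon aHX'\big)\qquad\text{and}\qquad\big(BY^n,\ FY^n-\epsilon bHY'\big).$$

The decoder first finds $V^n$. The difference of the two second components is $FV^n+\epsilon HW'$, so the decoder also finds $W'$, for every $\epsilon>0$.

At $\epsilon=0$, the vector $W^n$ can be estimated with MSE $o(n)$. The estimator may be taken bounded and continuous, since such functions are dense in $L^2$. By dominated convergence, its MSE stays $o(n)$ when $\epsilon=\epsilon_n>0$ is small enough. Thus all $n+n'$ samples of $W$ are recovered with negligible MSE. Letting $\eta\to0$ gives
$$\frac{d(W)}{d(W)+\gamma}\,(\rho_x+\gamma,\ \rho_y+\gamma)\in\mathcal R_{\rm mse}(W).\tag{6}$$
The sum of these two rates is the stated bound.

(b) Rescale so that $W=X-Y$. Let $J$ be the set of $j$ for which $L_j$ has a nonzero projection on the first axis, and let $Q=\{j:\ell_0\subseteq L_j\}\subseteq J$. Let $N$ be the space of vectors in $\ker A$ supported on $J$. Counting equations gives
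$$\mathbb E\dim N\ge(n\,d(X)-m_x)^+,\qquad \mathbb E\dim K\ge\mathbb E\dim N+n\,d(Y|X)-m_y.\tag{7}$$

Take $K_\tau$ from Lemma 3 with $\tau\le1/3$. On $K_\tau$ we have $\|(x,y)\|\le2\|x\|+\tau\|(x,y)\|$, and hence $\|(x,y)\|\le3\|x\|$. So $(x,y)\mapsto x$ embeds $K_\tau$ in $N$.

For $j\notin Q$, the space $L_j$ is zero or one of finitely many lines other than $\ell_0$. Hence $|x_j|\le C|x_j-y_j|$, with $C$ depending only on the source. It follows that $\sum_{j\notin Q}x_j^2\le9C^2\tau^2\|x\|^2$ on $K_\tau$. Let $\Pi$ be the orthogonal projection onto $N$. Summing over an orthonormal basis of the image of $K_\tau$ gives
$$\sum_{j\in Q}\Pi_{jj}\ge(1-9C^2\tau^2)\dim K_\tau .$$

The matrix $\Pi$ depends only on $J$. Given $J$, each of its elements lies in $Q$ with probability $q_0/d(X)$. Taking expectations, and recalling that $\tau$ is arbitrary, we get
$$\mathbb E\dim K\le\frac{q_0}{d(X)}\,\mathbb E\dim N+o(n).$$
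Combine this with (7), and use $d(X)-q_0=d(W)-d(Y|X)$, which follows from (4).

(c) Here $L$ is the plane with probability $p$ and the diagonal otherwise. Hence $d(X)=d(Y)=d(W)=1$ and $d(X|Y)=d(Y|X)=p$. Theorem 4 gives $\mathcal R_{\rm ex}$, and part (b) gives the converse for $\mathcal R_{\rm mse}$.

The points $(1,p)$ and $(p,1)$ lie in $\mathcal R_{\rm SW}$. By convexity, it remains to reach $\rho_x=\rho_y=1/(2-p)$ when $p<1$. The combination $V=X-Y$ is the sparsest. Using the same matrix at both terminals recovers it exactly at rates $(p,p)$. This is optimal by part (b) applied to $V$. Thus $\gamma=1-p$, and (6) is the required point. ∎

**Remark 2.** The source in (c) is a probabilistic version of the model of [13] with a nonsparse common component. For general sources, our bounds do not determine $\mathcal R_{\rm mse}$. We also make no claim that the decoders of this subsection are efficient.

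## IV. Numerical Examples

The values below are evaluations of the theorems. In the last three rows, $X=Z_1+Z_2$, $Y=Z_2+Z_3$ and $W=X+Y$.

| Source | $R_{\rm ex}$ | $R_{\rm mse}$ |
|---|---|---|
| Polynomial field, $k=3$, $r=2$ | $2$ | $3/2$ |
| Polynomial field, $k=99$, $r=50$ | $50$ | $1.98$ |
| $d(Z_2)=1$, $d(X-Y)=1/2$ | $3/2$ | $4/3$ |
| $d(Z_1)=d(Z_3)=1/15$, $d(Z_2)=0.4$ | $\approx0.5316$ | in $[0.508,\,0.512]$ |
| $d(Z_1)=d(Z_3)=0.2$, $d(Z_2)=0.3$ | $0.688$ | in $[0.652,\,0.6875]$ |

In every row, $R_{\rm ex}$ is the Slepian–Wolf sum rate.

The fourth source has $d(X)=0.44$ and $d(X|Y)\approx0.0916$, like the most correlated example in [1]. For it we used $\gamma\ge d(X,Y)-2d(X-Y)$, which is Lemma 2 with $A=B=0$.

The fifth source is the main example of [1]. There $2d(X-Y)=0.72>0.688$, so a common matrix alone gives no gain. Formula (5) with $n=3$ gives
$$\gamma\ge\tfrac13\,(0.328^3-2\cdot0.248^3+0.136^3)>0.0024 .$$

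## Appendix A. Converse for Gaussian Ensembles

Consider a Gaussian ensemble for the polynomial field, with $m\le Rn$ rows in total and average MSE $D$ per sample. For $0\le\delta\le1$, let $\Lambda(\delta)$ be the covariance that $S$ would have if $Z_0$ had variance $\delta$. Put
$$A=\operatorname{diag}(A_1,\dots,A_k),\qquad \Sigma(\delta)=A(\Lambda(\delta)\otimes I_n)A^T .$$

Keep a maximal set of rows for which $\det\Sigma(1)$ is not almost surely zero. This determinant is a polynomial in Gaussian variables, so it is then almost surely positive. The deleted measurements are almost surely linear functions of the others, so $D$ is unchanged. We continue to write $m$ for the number of rows.

The principal minors of $\Lambda(\delta)$ fall into three cases.

- If $|J|<r$, then $\det\Lambda_J(\delta)\ge\det\Lambda_J(0)>0$, because the $t_i$ are distinct and nonzero.
- If $|J|=r$, then $\det\Lambda_J(\delta)=\delta\det\Lambda_J(1)$.
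- If $|J|>r$, the minor vanishes.

Hence there is $c\in(0,1]$, depending only on the source, with $\det\Lambda_J(\delta)\ge c\,\delta^{|J|/r}\det\Lambda_J(1)$ for all $J$ and all $0<\delta\le1$.

Expand $\det\Sigma(\delta)$ by the Cauchy–Binet formula. For distinct sets $I,I'$ of $m$ columns, changing the sign of a column in $I\setminus I'$ shows that $\mathbb E[\det A_I\det A_{I'}]=0$. Thus only principal minors of $\Lambda(\delta)\otimes I_n$ remain, with nonnegative weights that do not depend on $\delta$. Each such minor is a product over the $n$ time indices, so
$$\mathbb E\det\Sigma(\delta)\ge c^n\delta^{m/r}\,\mathbb E\det\Sigma(1).\tag{8}$$

A positive semidefinite quadratic form in a centered Gaussian vector can be written as $\xi=\sum_j\lambda_jg_j^2$, with $\lambda_j\ge0$ and $g_j$ standard Gaussian. By concavity,
$$\mathbb E\log\xi\ge\log\mathbb E\xi+\mathbb E\log g_1^2\ge\log\mathbb E\xi-2 .$$
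The Gram determinant $\det\Sigma(\delta)$ is such a form in each row of $A$, and it remains so after other rows are averaged out. Applying the inequality one row at a time gives $\mathbb E\log\det\Sigma(\delta)\ge\log\mathbb E\det\Sigma(\delta)-2m$. Together with (8) and Jensen's inequality for $\det\Sigma(1)$, this yields
$$\mathbb E\log\frac{\det\Sigma(\delta)}{\det\Sigma(1)}\ge n\log c+\frac mr\log\delta-2m.\tag{9}$$

Let $M$ be the $m\times n$ matrix obtained by stacking the $A_i$. Then $\Sigma(\delta)=\Sigma(1)-(1-\delta)MM^T$, and the posterior covariance of $W^n$ is $\mathsf C=I-M^T\Sigma(1)^{-1}M$. The ratio in (9) therefore equals $\det(\delta I+(1-\delta)\mathsf C)$. By concavity, its expected logarithm is at most $n\log(\delta+D)$. We conclude that
$$\delta+D\ge c\,e^{-2R}\,\delta^{R/r}\qquad(0<\delta\le1).$$
If $R<r$, a small fixed $\delta$ gives a positive lower bound on $D$, uniformly over block lengths and variances. Hence $R_{\rm G}\ge r$. ∎

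## Appendix B. Converse with Measurement Noise

Take a code with $m\le Rn$ rows and MSE $D$ per sample, and put $s=\sigma^{-2}\ge1$. Constants $C$ depend only on the source and on $R$. Let $M$ be the stacked matrix as above, and let $T=\operatorname{diag}(t_1I_{m_1},\dots,t_kI_{m_k})$. The measurement vector is $U=\sum_{l<r}T^lMZ_l^n$ plus noise. Define
$$\Sigma_j=\sum_{l<j}T^lMM^TT^l,\qquad\phi_j=\log\det(I+s\Sigma_j).$$
We bound $\phi_r-\phi_1$ from both sides.

For $2\le j\le r$, the Gaussian rate-distortion bound and independence of the coefficients give
$$n\log\frac1D\le2I(Z_0^n;U)\le2I(Z_0^n;U\mid Z_j^n,\dots,Z_{r-1}^n)=\phi_j-\log\det(I+sT\Sigma_{j-1}T).$$
The last determinant is at least $\min(1,\min_it_i^2)^m\det(I+s\Sigma_{j-1})$. Summing over $j$, we obtain
$$(r-1)\,n\log(1/D)\le\phi_r-\phi_1+Cn.\tag{10}$$

Removing the noise cannot increase the optimal MSE. Thus $\operatorname{tr}(M^T\Sigma_r^{-1}M)\ge n(1-D)$, with inverses taken on the range of $\Sigma_r$. The matrix $\Sigma_r^{-1/2}\Sigma_1\Sigma_r^{-1/2}$ has this same trace, rank at most $n$, and eigenvalues in $[0,1]$. So at least $n(1-2D)$ of its eigenvalues are at least $1/2$. Hence $v^T\Sigma_rv\le2v^T\Sigma_1v$ on a subspace of $\mathbb R^m$ of codimension $b\le(R-1+2D)n$.

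By the Courant–Fischer theorem, $\lambda_{b+j}(\Sigma_r)\le2\lambda_j(\Sigma_1)$, with eigenvalues in decreasing order. For the $b$ largest eigenvalues of $\Sigma_r$, use $\log(1+s\lambda)\le\log s+\lambda$. The power constraint gives $\operatorname{tr}\Sigma_r\le Cn$, so
$$\phi_r\le b\log s+\operatorname{tr}\Sigma_r+\phi_1+m\log2\le\phi_1+b\log s+Cn .$$
With (10), this gives
$$(r-1)\log(1/D)\le(R-1+2D)\log s+C .$$

Put $\beta=(R-1)/(r-1)$. If $D>s^{-\beta}$, there is nothing to prove. Otherwise $D\log s\le1/\beta$, and the last display gives $D\ge cs^{-\beta}$. ∎

## Appendix C. Recovery and the Kernel $K$

*Proof of Lemma 1.* Fix the states. The source then has a density on a translate of $\mathbf L$, and the decoder is constant on each coset of $K$. If $W(K)\ne0$, the points of a coset at which it is correct lie in a proper affine subspace. By Fubini's theorem, it is correct with probability zero.

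For the second claim, fix the measurements. Each state sequence with $W(K)=0$ is consistent with at most one value of $W^n$. These values form a countable list, which contains the true value whenever the true states have $W(K)=0$. For a Gaussian vector $g$, the map $w\mapsto g^Tw$ is almost surely injective on the list. By Fubini's theorem, one fixed $g$ works for almost all measurements. ∎

*Proof of Lemma 2.* Let $E\subseteq\mathbb R^{n_1}\times\mathbb R^{n_2}$ be a subspace, and let $E_1,E_2$ be its intersections with the two factors. Let $G_1,G_2$ be independent i.i.d. Gaussian matrices with $u_1,u_2$ rows, where $u_i\ge\dim E_i$ and $u_1+u_2\ge\dim E$.

We claim that $(G_1,G_2)$ is almost surely injective on $E$. Indeed, the space $E'=\{(v,w)\in E:G_1v=0\}$ almost surely meets $E_1$ trivially and has dimension $\max(\dim E-u_1,\dim E_2)\le u_2$. So $(v,w)\mapsto G_2w$ is almost surely injective on $E'$.

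Now apply $(A,B)$ to $\mu$ independent blocks, and let $E$ be the image of $\mathbf L$. By the law of large numbers, $\dim E/\mu$ tends to $n\,d(X,Y)-\mathbb E\dim K$, and the ratios $\dim E_i/\mu$ also converge. Since $\dim E_1+\dim E_2\le\dim E$, we can compress the measurements by $G_1,G_2$ to
$$\mu\,\big(n\,d(X,Y)-\mathbb E\dim K\big)+o(\mu)$$
rows in total, leaving the kernel unchanged with probability tending to one.

Next, let both terminals also apply one common Gaussian matrix with $\mu\,\mathbb E\dim W(K)+o(\mu)$ rows to their original samples. With probability tending to one, it is injective on the image of the kernel under $W$. Then $W$ vanishes on the new kernel. Fix good realizations of all these matrices, and add the row $g^T$ of Lemma 1 at both terminals. This proves the inequality.

For $n=1$ and $A=B=1$, the three conditions on $u_1,u_2$ become the inequalities that define $\mathcal R_{\rm SW}$, and the kernel is zero. This proves the inclusion. ∎

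*Proof of Lemma 3.* It suffices to show that the expected number of singular values of $W|_K$ above $\tau$ is $o(n)$. Suppose not. Then, for some $\theta>0$ and infinitely many $n$, with probability at least $\theta$ the states are such that $K$ has a subspace $K'$ of dimension at least $\theta n$ on which $\|W(v)\|\ge\tau\|v\|$.

Call a sample *exceptional* if its norm exceeds $\Gamma$, or if its conditional density given its state exceeds $\Gamma$ at the observed point. The density is taken to be $1$ when $L_j=0$. Choose $\Gamma\ge1$ so large that at most $\theta n/4$ samples are exceptional, with probability tending to one.

Fix states as above and a set $I$ of at most $\theta n/4$ indices, and condition on the samples in $I$. The vectors of $K'$ that vanish on $I$ form a space $K''$ of dimension at least $\theta n/2$. For $0<\delta<\tau/2$, consider the event that no sample outside $I$ is exceptional and $\|\hat W^n-W^n\|\le\delta\sqrt n$.

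On this event, the remaining samples have joint density at most $\Gamma^n$ and norm at most $\Gamma\sqrt n$, and they range over an affine space of dimension at most $2n$. The decoder is constant on cosets of $K''$, so the event meets each coset in a set of diameter at most $2\delta\sqrt n/\tau$.

A ball of radius $u\sqrt n$ in $\mathbb R^j$ has volume at most $u^je^{\pi n}$, because $\int e^{-\pi\|x\|^2}dx=1$. By Fubini's theorem, the event has conditional probability at most
$$\Gamma^{3n}e^{2\pi n}(2\delta/\tau)^{\theta n/2}.$$
For a small fixed $\delta$, this bound tends to zero even after summing over the at most $2^n$ sets $I$. Hence $\|\hat W^n-W^n\|^2>\delta^2n$ with probability at least $\theta-o(1)$, which contradicts negligible MSE. ∎
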